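# From derivatives to investors' types: Local demixing of algebraic and exponential weight functions in biased samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weight function of a biased sample is a mixture of known functions $K(\cdot,\xi)$, $\xi\in\mathbb R^d$. We determine when, and how fast, the mixing density can be recovered. The results are local: the types lie in a small ball whose center avoids a null set. Let $K$ be a positive analytic product of an algebraic function, real powers of polynomials and an exponential family with rational statistics, with an integrable envelope. Either $K$ solves a linear differential equation in $\xi$ alone and no estimator is consistent, or every mixing distribution on the ball is identified. In the second case the minimax $L_2$ rate for a density of smoothness $s$ is $(\log n)^{-s}$, up to a power of $\log\log n$. That power is absent when there is no exponential factor. For a scalar type, a scalar observation and a semialgebraic kernel bounded away from zero and infinity, we also allow kinks. Under regularity conditions on the sampling model, the three behaviors found in examples by Ritov and Härdle are then the only ones, and we give the exact rates.

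**Key Words and Phrases:** Mixture distribution. Identifiability. Inverse problem. Minimax rate. Empirical pricing kernel. Gröbner basis.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with density

$$p_f(x)=\frac{q(x)w(x;f)}{\int q(z)w(z;f)\,dz}.\tag{1}$$

The known density $q$ describes a population, and the weight $w$ describes how sampling distorts it. Vardi (1985) and Gill, Vardi and Wellner (1988) studied known weights and unknown $q$. Gilbert, Lele and Vardi (1999) gave the weight a Euclidean parameter. Here the parameter is the density $f$ of an unobserved type $\xi$, and it enters through

$$Kf(x)=\int K(x,\xi)f(\xi)\,d\xi .$$

In the *linear model*, $w=Kf$. Ordinary mixture models are the case $\int qK\,dx\equiv1$. In the *market model* of Detlefsen, Härdle and Moro (2007) for the empirical pricing kernel (EPK), $Kf$ is the derivative of the inverse market utility.

Ritov and Härdle (2007, hereafter RH) examined three similar families of utilities and found three behaviors:

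(i) no consistent estimation;

(ii) a polynomial rate;

(iii) a rate slower than every power of $n$.

They concluded that demixing depends heavily on the assumed family. This leaves two questions. Which property of the family decides the outcome? And can anything else happen, such as an identified model that is much harder than logarithmic?

Rates for mixing densities have mostly been found one family at a time, with an explicit transform or basis. See Fan (1991) for location families, Zhang (1995) for discrete exponential families, and Rebafka and Roueff (2010) for exponential and scale mixtures. Le, Bariletto, Rinaldo and Ho (2026) showed that a differential equation for the kernel in $\xi$ destroys identifiability. They also gave three particular classes of identifiable kernels. Local uniqueness is known for analytic Radon-type transforms under the Bolker condition (Boman and Quinto, 1987; Mazzucchelli, Salo and Tzou, 2023). That theory uses real singularities of the kernel, which a smooth mixture does not have.

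Our main result, Theorem 2.1, is a local converse to the theorem of Le et al., in any dimension. It covers products of algebraic functions, real powers and exponential tilts. Near almost every type, a differential equation is the only obstacle to identification. When there is none, the rate is $(\log n)^{-s}$ up to a power of $\log\log n$, whatever the kernel in this class. Equivalently, it suffices that the derivatives of the kernel in $\xi$ be linearly independent at one point. This is a nonparametric counterpart of the rank condition of Rothenberg (1971), and of the strong identifiability used for finite mixtures (Heinrich and Kahn, 2018).

Theorem 4.1 answers both questions, locally, for scalar semialgebraic families in either model. A kink that moves with the type gives a polynomial rate. Without one, a kernel of finite rank gives no consistent estimator, and every other kernel gives exactly $(\log n)^{-s}$.

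The difficulty is that independence of the derivatives only excludes invisible perturbations supported at a point. Recovering $N$ moments directly may amplify errors by $N^{CN}$, while the Taylor remainder on a ball of radius $\delta$ is only of order $\delta^N$. We therefore invert in finitely many stages, each continuous in its own norm. The stages follow the Gröbner walk of Collart, Kalkbrener and Mall (1997), an algorithm for polynomial ideals.

Section 2 treats smooth kernels. Section 3 relates the two models to the operator $K$, and Section 4 gives the trichotomy. The longer proofs are in the appendices.

## 2 The smooth weight problem

Let $\mathcal U\subset\mathbb R^{d'}$ and $\Xi\subset\mathbb R^d$ be open and connected. Let $q$ be a density on $\mathcal U$, bounded away from zero on a closed ball $\mathcal U_0\subset\mathcal U$. Throughout, $\partial$ denotes differentiation in $\xi$.

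**A1.** $K$ is positive on $\mathcal U\times\Xi$ and

$$K(x,\xi)=A(x,\xi)\prod_iB_i(x,\xi)^{\gamma_i}\exp\Big\{\sum_jT_j(x)\eta_j(\xi)\Big\},$$

with finitely many factors and terms. Here $A$ is analytic and algebraic, the $B_i$ are positive polynomials, the $\gamma_i$ are real, the $T_j$ are rational without poles in $\mathcal U$, and the $\eta_j$ are analytic.

**A2.** Each point of $\Xi$ has a complex neighborhood $V$ to which all $K(x,\cdot)$ extend holomorphically, with $\int q(x)\sup_V|K(x,\cdot)|\,dx<\infty$.

Examples are normal families with analytically parametrized mean and covariance, Student location-scale families, and gamma scale families.

Call $K$ *degenerate* if $LK\equiv0$ for a nonzero operator $L=\sum_{|\alpha|\le N}c_\alpha(\xi)\partial^\alpha$ with analytic coefficients. By Baire's theorem and Cramer's rule, $K$ is nondegenerate exactly when the functions $\partial^\alpha K(\cdot,\xi)$, $\alpha\in\mathbb N^d$, are linearly independent for at least one $\xi$.

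Write $\|\cdot\|$ for the $L_2$ norm and $\|\cdot\|_{(s)}$ for the Sobolev norm on $\mathbb R^d$. Fix $s>0$, a ball $\{|\xi-\xi_0|\le\delta\}\subset\Xi$, a smooth density $f_0$ supported in it, and $C_0>\|f_0\|_{(s)}$. Let $\mathcal F$ consist of the densities supported in the ball with $\|f\|_{(s)}\le C_0$, and put

$$R_n^2=\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm E_f\|\hat f-f\|^2 .$$

Positive constants $c,C$ may change from line to line.

**Theorem 2.1** *Consider the linear model under* A1 *and* A2.

*(a) If $K$ is degenerate, then on every ball $f$ is unidentified and $\inf_nR_n>0$.*

*(b) If $K$ is nondegenerate, there are an integer $J\ge0$ and a proper analytic subset $Z\subset\Xi$ with the following property. For $\xi_0\notin Z$ and $\delta\le\delta_0(\xi_0)$, distinct probability measures on the ball give distinct densities* (1)*. Moreover, for every $s>0$ and all large $n$,*

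$$c\,(\log n)^{-s}\le R_n\le C\Big\{\frac{(\log\log n)^J}{\log n}\Big\}^{s}.$$

*If the $T_j$ are constant, one can take $J=0$.*

The proof is in Appendix A. Part (a) is the observation of Le et al. (2026), and the new statement is (b).

Some restriction on the ball is necessary. The kernel $e^{x\xi^2}$ is nondegenerate but cannot separate $\xi$ from $-\xi$. The factor $\log\log n$ is also needed in general, as Section 4 shows. We do not determine the least $J$ for each kernel.

For log-polynomial weights, such as those of the bait problem of RH, degeneracy is decided by one matrix.

**Theorem 2.2** *Let $K=e^{Q}$, with $Q(x,\xi)$ a real polynomial. Then $K$ is nondegenerate if and only if the matrix $(\partial^2Q/\partial x_i\partial\xi_j)$ has rank $d$ at some point.*

The proof is in Appendix B. For example, let $q$ be standard normal on $\mathbb R^2$ and

$$Q=x_1^2\xi_1+x_2^2\xi_1^2+x_1\xi_2+x_2\xi_2^2,\qquad|\xi_1|<1/2 .$$

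The data reveal a Laplace transform in four variables only along a surface, so the usual uniqueness theorem does not apply. The determinant is $4(x_1\xi_2-x_2\xi_1)$, and Theorem 2.1(b) does apply.

## 3 EPK: Model and a Hellinger bound

Now let the type and the observation be scalar. An investor of type $\xi$ has inverse utility $g(u;\xi)=1+\int_0^uK(v,\xi)\,dv$, $0\le u\le1$. The inverse market utility is $\psi=\int g(\cdot;\xi)f(\xi)\,d\xi$. The market model is (1) with $w=\psi'\circ\psi^{-1}$ on $[1,\psi(1)]$, and $w=0$ elsewhere.

**A3.** $K$ lies between two positive constants on $[0,1]\times\Xi$. In the linear model, $q$ is a density on $[0,1]$ lying between two positive constants. In the market model, $q$ is positive and Lipschitz on $[1,1+\sup K]$, and $Kf$ is Lipschitz uniformly in $f\in\mathcal F$.

Let $H$ denote the Hellinger distance.

**Lemma 3.1** *Under* A3*, in either model, for $f,f_1\in\mathcal F$ there is $\kappa\in[c,C]$ such that*

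$$c\|K(f-\kappa f_1)\|^2\le H^2(p_f,p_{f_1})\le C\|K(f-f_1)\|^2+C\Big|\int_0^1K(f-f_1)\Big|.\tag{2}$$

*Proof.* In the linear model the densities are bounded above and below, and $\kappa$ is the ratio of the normalizing constants.

In the market model take $\kappa=1$. Continue $w$ and $w_1$ to the right as constants, so that they are Lipschitz. Then

$$\big|(w-w_1)(\psi(u))-(\psi'-\psi_1')(u)\big|\le C|\psi(u)-\psi_1(u)|.\tag{3}$$

The supports differ by an interval of length $|\int_0^1K(f-f_1)|$. With (3), this gives the upper bound.

For the lower bound, let $v=(\psi^{-1})'$ on the support of $p_f$, and $v=0$ elsewhere. On the support, $v$ is $q/p_f$ normalized to have integral one. Both densities are bounded above and below on their supports, so $\|v-v_1\|\le CH$. Integrating and inverting gives $\sup|\psi-\psi_1|\le CH$. Also $|w-w_1|\le C|v-v_1|$ on the support of $p_f$. Now (3) gives $\|\psi'-\psi_1'\|\le CH$. □

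With this lemma, the proof of Theorem 2.1 also applies to the market model, when A3 holds and A1 holds with $\mathcal U\supset[0,1]$.

## 4 EPK: Rates of convergence

Let $K$ be bounded and semialgebraic on $[0,1]\times\Xi$, where $\Xi$ is an interval. This means that its graph is described by finitely many polynomial inequalities. Rational powers, maxima, minima and thresholds are all allowed.

We use cell decomposition and Puiseux's theorem with a parameter (Bochnak, Coste and Roy, 1998; Pawłucki, 1984). For all but finitely many $\xi_0$, there are analytic functions $0=\varphi_0<\dots<\varphi_m=1$ near $\xi_0$ such that $K$ is analytic and algebraic in the bands between their graphs. Moreover, for some integer $r$, each $K(\varphi_i(\xi)\pm v^r,\xi)$ extends analytically to $v=0$. Thus, on the two sides of a curve $\varphi$,

$$K(x,\xi)=\sum_{\nu\in\mathbb N/r}\Big[a_\nu^+(\xi)\{x-\varphi(\xi)\}_+^\nu+a_\nu^-(\xi)\{x-\varphi(\xi)\}_-^\nu\Big],\tag{4}$$

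where the powers with $\nu=0$ are indicators.

An interior curve is a *moving kink* if $\varphi'\ne0$ and some bracket in (4) is not a polynomial in $x$. The least such $\nu$ is its *order*. After excluding finitely many more points $\xi_0$, these properties do not depend on $\xi$ near $\xi_0$. We say that $K$ has *finite rank* if the functions $K(x,\cdot)$, for almost all $x$, lie in one finite-dimensional space on a neighborhood of $\xi_0$.

**Theorem 4.1** *Let $K$ be semialgebraic and assume* A3*, in either model. For all but countably many $\xi_0$, and all $\delta\le\delta_0(\xi_0)$, exactly one of the following holds.*

*(i) There is no moving kink, $K$ has finite rank, and $\inf_nR_n>0$.*

*(ii) There is a moving kink, and $R_n\asymp n^{-s/(2s+2\nu+3)}$, where $\nu$ is the least order of a moving kink.*

*(iii) There is no moving kink, $K$ does not have finite rank, and $R_n\asymp(\log n)^{-s}$.*

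The proof is in Appendix C. The examples of RH now have a common explanation.

For their switching utilities with rational exponents, $K$ jumps at a point that moves with $\xi$. If this point is interior and $s>1/2$, the rate is $n^{-s/(2s+3)}$.

For their power utilities, $K=(1+u/\xi)^{\alpha-1}$. If $\alpha$ is a positive integer, the rank is finite. For every other real $\alpha$, Theorem 2.1 gives $(\log n)^{-s}$.

Their limiting kernel $e^{u\xi}$ is not algebraic. Its Taylor remainder is $O(C^k/k!)$, so the lower bound of Appendix A.1 improves to $(\log\log n/\log n)^s$. Hence $J=0$ is impossible for it.

## A Appendix: Proof of Theorem 2.1

### A.1 The negative results

Suppose $LK=0$. For smooth $\chi$ with compact support in $\{f_0>0\}$, the function $h=L^*\chi$ satisfies $Kh=0$. These functions form an infinite-dimensional space, so there is one with $h\ne0$ and $\int h=0$. For small $\varepsilon$, both $f_0$ and $f_0+\varepsilon h$ lie in $\mathcal F$, and they give the same density. This proves (a).

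For the lower bound in (b), take a cube on which $f_0\ge c$. Place in it $2(k+1)^d$ disjoint translates $\chi_j$ of a smooth bump of height one and width of order $1/k$. Consider the vectors $\theta$ with $|\theta_j|\le1$ for which $\sum\theta_j\chi_j$ is orthogonal to all polynomials of degree at most $k$. There are at most $(k+1)^d$ linear constraints. So an extreme point has $|\theta_j|=1$ for at least half of the $j$.

For this $\theta$, put $h=ck^{-s}\sum\theta_j\chi_j$. Then $f_0+h\in\mathcal F$ and $\|h\|\asymp k^{-s}$. For small $\delta$, Taylor's theorem gives $|Kh(x)|\le C2^{-k}\sup_V|K(x,\cdot)|$. By A2, the two sampling densities are within $C2^{-k}$ in $L_1$. Take $k=\lceil2\log_2n\rceil$ and apply Le Cam's two-point bound.

### A.2 A moment inequality and the positive result

For a signed measure $h$, put $m_\alpha=\int(\xi-\xi_0)^\alpha\,dh$. Write $\mathcal L(\varepsilon)=\log(e^e+1/\varepsilon)$. In this appendix, norms of functions of $x$ are taken in $L_2(\mathcal U_0)$.

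**Proposition A.1** *Let $K$ satisfy* A1 *and be nondegenerate. There are an integer $J$ and a proper analytic subset $Z$ such that, for $\xi_0\notin Z$ and small $\delta$, every signed measure $h$ on the ball with total variation at most one satisfies*

$$\sum_\alpha|m_\alpha|\le C\exp\{-c\mathcal L/(\log\mathcal L)^J\},\qquad\mathcal L=\mathcal L(\|Kh\|).\tag{5}$$

*The right side is read as zero if $Kh=0$. Without an exponential factor, $J=0$.*

We first finish the proof of the theorem. If the $T_j$ are constant, the exponential factor depends only on $\xi$, and we absorb it into $h$.

If $F$ and $F_1$ give the same density, then $K(F-\kappa F_1)=0$ on $\mathcal U_0$ for some $\kappa$. By (5), $F=\kappa F_1$, and so $F=F_1$.

For the rate we use a theorem of Birgé (1983). If a family is covered by $e^{n\varepsilon^2}$ Hellinger balls of radius $\varepsilon$, with $n\varepsilon^2\ge1$, then some estimator with values in the family has $\mathrm EH^2\le C\varepsilon^2$. Here $H^2(p_f,p_{f_1})\le C\|f-f_1\|$, and $\mathcal F$ has $L_2$ entropy $O(\varepsilon^{-d/s})$. So there is $\hat f\in\mathcal F$ with $\mathrm EH^2\le Cn^{-c}$.

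Let $\kappa$ be the ratio of the normalizing constants, and $h=\hat f-\kappa f$. Then $\|Kh\|\le CH$ and $\|h\|_{(s)}\le C$. Since $\int h=1-\kappa$, also $\|\hat f-f\|\le C\|h\|$. The Fourier transform of $h$ at $\tau$ is bounded by $e^{C|\tau|}\sum|m_\alpha|$. Hence, for every $T\ge1$,

$$\|h\|\le Ce^{CT}\sum|m_\alpha|+CT^{-s}.$$

Take $T$ to be a small multiple of $\mathcal L/(\log\mathcal L)^J$. Outside an event of probability $O(n^{-c})$ we have $\mathcal L\ge c\log n$, and the upper bound follows.

It remains to prove Proposition A.1.

### A.3 Normal forms

Let $\Phi_0$ be the monic minimal polynomial of $A$ over $\mathbb C(x,\xi)$, of degree $r$. Choose a nonzero polynomial $\Delta(x,\xi)$ such that $\mathbb C[x,\xi,1/\Delta]$ contains the coefficients of $\Phi_0$. Require also that the discriminant and constant term of $\Phi_0$, and the $B_i$, be units in this ring.

Put $e_i=A^{i-1}K$ and $e=(e_1,\dots,e_r)^{\mathsf T}$. Let $\mathcal D$ be the ring of differential operators in $\xi$ with coefficients in $\mathbb C(x)[\xi]$. The next lemma is proved in Appendix B.

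**Lemma A.2** *Suppose $K$ has no exponential factor.*

*(a) There are a monic $b\in\mathbb C[t]$, an integer $m\ge1$, and matrices $P_0,P_1,P_2$ over $\mathcal D[t]$ such that*

$$b(t)\,e\Delta^t=P_0\,e\Delta^{t+1},\tag{6}$$

$$t^m e\Delta^t=P_1\,e\Delta^{t+1}+P_2\,e\Delta^t .\tag{7}$$

*The total orders of $P_1$ and $P_2$ in $(t,\partial)$ are at most $m$ and $m-1$.*

*(b) Let $\mathbb M$ be a field of meromorphic functions on $\Xi$, finite over $\mathbb C(\xi)$. Suppose $K$ is annihilated by a nonzero operator with coefficients in $\mathbb M\otimes_{\mathbb C}\mathbb C(x)$ whose principal symbol is free of $x$. Then $K$ is degenerate.*

Identities (6) and (7) extend to general $K$, with the same orders, on replacing $\partial$ by $\partial-\sum T_j\partial\eta_j$. Let $\Gamma(x)$ be a common denominator of the $T_j$ and of the coefficients of the $P_i$. Put $y=(x,1/\Gamma)$.

Fix $x_1\in\mathcal U$ with $\Delta(x_1,\cdot)\not\equiv0$. Let $\mathbb M$ be the field generated over $\mathbb C$ by $\xi$, $A(x_1,\cdot)$, and the $\eta_j$ with all their derivatives. It is closed under $\partial$.

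Let $\Phi$ be the minimal polynomial of $A$ over $\mathbb M(x)$, of degree $r_0$. As a monic factor of $\Phi_0$, it has coefficients in $\mathbb M[x,1/\Delta]$. The hypersurface $\Phi=0$ has the smooth $\mathbb M$-rational point $(x_1,A(x_1,\cdot))$, so it is absolutely irreducible.

The module $\mathcal K=\sum_i\mathbb M[y,1/\Delta]e_i$ has basis $e_1,\dots,e_{r_0}$ and is stable under $\partial$. Choose $j_0\ge1$ with $|b(-j)|\ge1$ for $j>j_0$. By (6), $\mathcal K$ is generated over $\mathbb M[y]\langle\partial\rangle$ by

$$E_0=K,\qquad E_i=\Delta^{-j_0}e_i,\quad1\le i\le r .$$

A *monomial* is a formal symbol $\mu=y^a\partial^\alpha E_i$. For a *slope* $\omega\ge0$, put

$$|\mu|=1+|a|+|\alpha|,\qquad\deg_\omega\mu=|\alpha|+\omega|a| .$$

We order monomials by comparing the following lists lexicographically. Remaining ties are broken lexicographically in $(a,\alpha,i)$.

$$\prec_\omega^\pm:\ (\deg_\omega\mu,\ \pm|a|),\qquad\prec_\infty:\ (\mathbf 1_{i\ne0},\ |a|,\ |\alpha|),\qquad\prec_*:\ (\mathbf 1_{i\ne0},\ |\alpha|,\ |a|).$$

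We do not use $\prec_0^-$. The others are well-orders compatible with multiplication.

For each order, Dickson's lemma gives a finite monic Gröbner basis of the relations among the $E_i$. A monomial is *standard* if it is not a multiple of a leading monomial of this basis. The standard monomials form an $\mathbb M$-basis of $\mathcal K$.

Say that an order *admits* $\omega$ if, for some $c_0\ge0$, the leading monomial of each basis relation maximizes $\deg_\omega\mu+c_0\mathbf 1_{i\ne0}$ among its monomials.

**Lemma A.3** *There are slopes $0=\omega_0<\dots<\omega_J$ and orders $\prec_0,\dots,\prec_J$ such that $\prec_j$ admits $\omega_j$ and, if $j<J$, also $\omega_{j+1}$. Every $\partial^\alpha E_0$ is standard for $\prec_J$. Without an exponential factor one can take $J=0$.*

*Proof.* A relation with $\prec_\infty$-leading monomial $\partial^\alpha E_0$ contains only monomials $\partial^{\alpha'}E_0$. It would make $K$ degenerate. So every $\partial^\alpha E_0$ is standard for $\prec_\infty$. This order admits all large slopes; fix one, $\bar\omega$.

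The bases are finite. Hence, for some $\varepsilon>0$ depending on $\omega$, the order $\prec_\omega^+$ admits all of $[\omega,\omega+\varepsilon]$. Likewise, for $\omega>0$, the order $\prec_\omega^-$ admits all of $[\omega-\varepsilon,\omega]$. By compactness, finitely many of these intervals cover $[0,\bar\omega]$. They give the chain, which we end with $\prec_\infty$.

Without an exponential factor, use $\prec_*$ alone. It admits $0$. A relation with $\prec_*$-leading monomial $\partial^\alpha E_0$ is an operator annihilating $K$ whose principal symbol is free of $x$. Lemma A.2(b) excludes this. □

Choose $Z$ so that the following hold for $\xi_0\notin Z$:

- $\Delta_0=\Delta(\cdot,\xi_0)$ is not identically zero;
- the finitely many elements of $\mathbb M$ in $\Phi$ and in these Gröbner bases are analytic at $\xi_0$;
- $\Phi$ remains irreducible over $\mathbb C(x)$ at $\xi=\xi_0$.

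The last condition excludes only a proper analytic subset, by the Bertini–Noether theorem.

For a finite complex combination $v=\sum v_\mu\mu$, let $\pi(v)$ be the function of $x$ obtained by carrying out the differentiations and putting $\xi=\xi_0$. For each $\prec_j$, the images of the standard monomials form a basis of the range of $\pi$.

To see this, let $\mathcal O\subset\mathbb M$ be the ring of elements analytic at $\xi_0$. Division by a monic basis stays within $\mathcal O$. So the standard monomials are an $\mathcal O$-basis of $\bigoplus_{i\le r_0}\mathcal O[y,1/\Delta]e_i$. Reduce modulo the elements of $\mathcal O$ that vanish at $\xi_0$. The quotient embeds in the functions of $x$, because $\Phi$ remains irreducible.

Define the *normal form* $N_jv$ as the unique combination of $\prec_j$-standard monomials with $\pi(N_jv)=\pi(v)$. Then

$$N_{j+1}N_j=N_{j+1}.\tag{8}$$

For $\rho\ge1$, put

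$$\|v\|_{\omega,\rho}=\sum_\mu|v_\mu|\,\rho^{|\mu|}\,|\mu|^{\deg_\omega\mu}.$$

The next lemma is a majorant estimate of the kind used for continuous division of differential operators (Hauser and Narváez-Macarro, 2001).

**Lemma A.4** *If $\prec_j$ admits $\omega$, then for each $\rho$ there is $\rho'$ with $\|N_jv\|_{\omega,\rho}\le\|v\|_{\omega,\rho'}$ for all $v$.*

*Proof.* Combine the entries of the list defining the order, including the tie-breakers, with rapidly decreasing positive coefficients. Let $u(\mu)$ be the exponential of a large multiple of this combination. We can arrange that each variable multiplies $u$ by at least two. We can also arrange that, in each basis relation, $u$ is larger at the leading monomial than at the others by any prescribed factor.

A nonstandard monomial is reduced by applying some $y^a\partial^\beta$ to a basis relation and evaluating at $\xi_0$. This decreases $u$. So every monomial $\mu'$ met while reducing $\mu$ has $|\mu'|\le C|\mu|$.

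Take $\lambda=C'|\mu|$ with $C'$ large. Give $\mu'$ the weight

$$W(\mu')=u(\mu')\,\lambda^{\deg_\omega\mu'+c_0\mathbf 1_{i\ne0}},$$

where $i$ is the index of its generator. In one reduction, the terms in which no derivative falls on a coefficient have total weight at most half that of the reduced monomial. This follows from the choice of $u$ and the fact that $\omega$ is admitted.

For the other terms, Cauchy's inequality gives $\binom\beta\gamma|\partial^\gamma z(\xi_0)|\le C(C|\beta|)^{|\gamma|}$ for each coefficient $z$. Their relative weight is therefore at most $C\sum_{\gamma\ne0}(C|\beta|/\lambda)^{|\gamma|}\le1/2$.

So reduction never increases total weight. It terminates because the order is a well-order. Since $|\mu'|\le\lambda$, we obtain

$$\|N_j\mu\|_{\omega,\rho}\le C\rho^{C|\mu|}W(\mu)\le(C\rho^C)^{|\mu|}|\mu|^{\deg_\omega\mu}.\qquad\square$$

### A.4 The data control the first normal form

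**Lemma A.5** *For $M\ge j_0$, each $\Delta_0^{-M}e_i(\cdot,\xi_0)$ equals $\pi(v)$ for some $v$ whose monomials have $|\mu|\le CM$, with $\sum|v_\mu|M^{|\alpha|}\le C^M$.*

*Proof.* We may assume that $M$ is large. Consider expressions $\Lambda(\Delta^{-j}e)|_{\xi_0}$, where $\Lambda$ is a row of polynomials in $(y,\partial)$ of degree at most $C_1M$. The size of $\Lambda$ is the sum of its absolute coefficients, weighted by $\lambda^{|\alpha|}$. Here $\lambda$ is a large fixed multiple of $C_1M$.

By the Leibniz estimate above, composition with a fixed operator of order $k$ multiplies size by at most $C\lambda^k$. Put $t=-j$, where $j_0<j\le M$. There are three kinds of step:

- identity (6) lowers $j$ by one, at a cost of a factor $\lambda^{C_2}$, with $C_2$ a fixed integer;
- the $P_1$ term of (7) lowers $j$ by one, at a cost of $C(\lambda/j)^m$;
- the $P_2$ term keeps $j$, at a cost of $C(\lambda/j)^m/\lambda$.

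The last cost is at most $\lambda^{-1/2}$ when $j>M/\log M$.

Start at $j=M$ and expand repeatedly by (7). Stop a branch when $j\le M/\log M$, or when it has used $P_2$ exactly $2C_2M$ times. Then finish it with (6), down to $j_0$.

Each branch has at most $(1+2C_2)M$ steps. This fixes $C_1$ and bounds the number of branches by $C^M$. The $P_1$ steps of a branch cost at most $\prod_{j\le M}C(\lambda/j)^m\le C^M$. After a stop of the first kind, the finish costs at most $\lambda^{C_2M/\log M}\le C^M$. After a stop of the second kind it costs at most $\lambda^{C_2M}$, which the $P_2$ steps cancel. □

**Lemma A.6** *There is $\theta>0$ such that, if $M\ge1$ and $v=\sum_{|\alpha|\le M}m_\alpha\partial^\alpha E_0/\alpha!$ with $|m_\alpha|\le1$, then*

$$\|N_0v\|_{0,1}\le C^M\|\pi(v)\|^\theta .$$

*Proof.* Repeated differentiation gives

$$\pi(v)=(\Gamma\Delta_0)^{-M'}\sum_{i\le r_0}G_i(x)\,e_i(x,\xi_0),$$

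where $j_0\le M'\le CM$ and the $G_i$ are polynomials of degree at most $CM$.

Take a small complex ball about an interior point of $\mathcal U_0$ where $\Gamma\Delta_0\ne0$. By irreducibility, $A(\cdot,\xi_0)$ can be continued to each of the $r_0$ roots of $\Phi$ along a fixed loop in $\{\Gamma\Delta_0\ne0\}$. The kernel continues along these loops for $\xi$ in a fixed neighborhood of $\xi_0$. By Cauchy's inequality, the continuations of $\pi(v)$ are bounded by $C^M$.

Apply the two-constants theorem along finitely many overlapping balls. It bounds all $r_0$ branches of $\pi(v)$ on the small ball by $C^M\|\pi(v)\|^\theta$. The branches of $e_1,\dots,e_{r_0}$ form a Vandermonde matrix with rows multiplied by nonvanishing factors. Inverting it gives the same bound for the $G_i$ on the ball, and hence for the sums of their absolute coefficients.

By Lemma A.5, $\pi(v)=\pi(v')$ for some $v'$ with $\|v'\|_{0,\rho}\le C_\rho^M\|\pi(v)\|^\theta$ for each $\rho$. Since $N_0v=N_0v'$, Lemma A.4 completes the proof. □

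### A.5 The walk

By Lemma A.4, there are $\rho_1\le\rho_2$ such that

$$\|N_jv\|_{\omega,1}\le\|v\|_{\omega,\rho_1},\qquad\|N_jv\|_{\omega,2\rho_1}\le\|v\|_{\omega,\rho_2}\tag{9}$$

for all the admitted pairs of order and slope in Lemma A.3. Extend the $N_j$ by continuity to infinite series.

Given $h$, put $v=\sum_\alpha m_\alpha\partial^\alpha E_0/\alpha!$, and let $v^M$ be its part with $|\alpha|\le M$. We have $|m_\alpha|\le\delta^{|\alpha|}$, and $v$ contains no $y$. So for small $\delta$, and for every slope,

$$\|v\|_{\omega,\rho_2}\le C,\qquad\|v-v^M\|_{\omega,\rho_2}\le C2^{-M}.$$

Put $v_j=N_jv$ and $\varepsilon_j=\|v_j\|_{0,1}$.

Taylor's theorem gives $\|\pi(v^M)-Kh\|\le C(C\delta)^M$. By Lemma A.6,

$$\varepsilon_0\le C^M\{\|Kh\|+C(C\delta)^M\}^\theta+C2^{-M}.$$

The constants do not depend on $\delta$. Take $\delta$ small, and $M$ a small multiple of $\mathcal L(\|Kh\|)$. We obtain

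$$\mathcal L(\varepsilon_0)\ge c\,\mathcal L(\|Kh\|).\tag{10}$$

Now let $j<J$ and $\omega=\omega_{j+1}$. Both $\prec_j$ and $\prec_{j+1}$ admit this slope. By (9), $\|v_j\|_{\omega,2\rho_1}\le C$, and (8) passes to the limit to give $v_{j+1}=N_{j+1}v_j$. Splitting the monomials at $|\mu|=M$,

$$\varepsilon_{j+1}\le\|v_j\|_{\omega,\rho_1}\le(\rho_1M^{\omega})^M\varepsilon_j+C2^{-M}.$$

Take $M$ to be a small multiple of $\mathcal L(\varepsilon_j)/\log\mathcal L(\varepsilon_j)$. Then

$$\mathcal L(\varepsilon_{j+1})\ge c\,\mathcal L(\varepsilon_j)/\log\mathcal L(\varepsilon_j).\tag{11}$$

If $Kh=0$, letting $M\to\infty$ shows that every $\varepsilon_j$ vanishes.

Finally, all monomials of $v$ are standard for $\prec_J$. So $v_J=v$ and $\varepsilon_J\ge\sum|m_\alpha|$. Inequalities (10) and (11) give (5). □

## B Appendix: Proofs of Lemma A.2 and Theorem 2.2

Lemma A.2 is close to results of Kashiwara (1976) and Sabbah (1987) on characteristic varieties. We prove the form we need by reduction modulo a prime, using the supports studied by Bitoun (2019). The equidimensionality in Step 4 is a case of his Theorem 3.1.1.

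Put $\mathbb k=\mathbb C(x)$ and $\mathcal B=\bigoplus_{i\le r}\mathbb k[\xi,1/\Delta]e_i$. This is a holonomic $\mathcal D$-module. Let

$$\mathcal N=\sum_i\mathcal D[t]\,e_i\Delta^t\subset\mathcal B[t]\Delta^t,$$

filtered by total order in $(t,\partial)$. The substitution $S:t\mapsto t+1$ is injective and maps $\mathcal N$ onto the submodule $\sum\mathcal D[t]e_i\Delta^{t+1}$. By the theorem of Bernstein (1972), $t$ has a minimal polynomial $b\in\mathbb k[t]$ on $\mathcal N/S\mathcal N$. This gives (6), except that $b$ might depend on $x$.

*Step 1: an ideal.* Let $\zeta$ be the symbol of $\partial$. Let $\mathfrak a$ be the ideal of all $\tau\in\mathbb k[\xi,\zeta,t]$ with $\tau(\xi,t\,\partial\Delta/\Delta,t)=0$. It is homogeneous in $(\zeta,t)$. Its variety $Y$ is irreducible of dimension $d+1$, so $Y\cap\{t=0\}$ is a cone of dimension $d$.

A point of $Y$ with $\Delta=0$ is the origin of a formal arc in $Y$ on which $\Delta\not\equiv0$. Along the arc, $t\,d\Delta/\Delta=\zeta\cdot d\xi$ is regular, while $d\Delta/\Delta$ has a pole. So $t=0$ at the point. By the Nullstellensatz, for some $m_0$,

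$$t^{m_0}\in\mathfrak a+(\Delta).\tag{12}$$

*Step 2: reduction.* All objects are defined over a ring $\mathcal R=\mathcal R_0[x,1/\Gamma_1]$. Here $\mathcal R_0\subset\mathbb C$ is finitely generated, and $\Gamma_1$ is a polynomial in $x$ with leading coefficient one.

We invert finitely many elements as needed. By generic freeness, applied to graded modules, we may assume that the finitely generated modules and quotients used below, and their graded modules, are $\mathcal R$-free. Only finitely many occur. We may also assume that any finitely many specified nonzero elements are units.

After these choices, take a homomorphism $\mathcal R_0\to\mathbb F_\ell$ with $\ell$ prime. One exists because $\mathcal R_0$ maps to a number field, which has infinitely many primes of degree one. A bar denotes base change from $\mathcal R$ to $\mathbb F_\ell(x)$.

The operators $\partial_i^\ell$ vanish on $\bar{\mathcal B}$. Indeed, the exponents $\gamma_i$ have become integers modulo $\ell$. Also $\partial_i^\ell$ is a derivation that vanishes on polynomials, and hence on an étale extension. Jacobson's formula $(\partial_i+z)^\ell=\partial_i^\ell+z^\ell+\partial_i^{\ell-1}(z)$ then gives

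$$\partial_i^\ell=(t^\ell-t)(\partial_i\Delta/\Delta)^\ell\quad\text{on }\bar{\mathcal B}[t]\Delta^t.\tag{13}$$

The term linear in $t$ is determined by the vanishing at $t=1$.

Since $\mathcal N/S\mathcal N$ is free, $S$ remains injective on $\bar{\mathcal N}$. The module $\mathcal B[t]\Delta^t$ is the direct limit of $\mathcal N$ under $S$. Hence $\bar{\mathcal N}$ embeds in $\bar{\mathcal B}[t]\Delta^t$.

For a polynomial $\tau$, write $\bar\tau^\ell$ as a polynomial in $\xi^\ell,\zeta^\ell,t^\ell$, and substitute $\xi^\ell,\partial^\ell,t^\ell-t$. Call the resulting central operator $\tau^{[\ell]}$. The map $\tau\mapsto\tau^{[\ell]}$ is a ring homomorphism. By (13),

$$\tau^{[\ell]}\bar{\mathcal N}=0\tag{14}$$

for each of a finite set of homogeneous generators $\tau$ of $\mathfrak a$.

*Step 3: proof of (a).* The principal symbol of $\tau^{[\ell]}$ is $\bar\tau^\ell$. By (14), the free module $(\operatorname{gr}\mathcal N)[1/\tau]$ has zero reduction, so it is zero. Thus a power of $\mathfrak a$ annihilates $\operatorname{gr}\mathcal N$. By (12), $t^m\operatorname{gr}\mathcal N\subset\Delta\operatorname{gr}\mathcal N$ for some $m\ge1$. Apply this to $e_i\Delta^t$ and commute $\Delta$ to the right. The result is (7).

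On $\bar{\mathcal N}$ we have $S^\ell=\Delta^\ell$. By (12) and (14), $(t^\ell-t)^{m_0}$ annihilates $\bar{\mathcal N}/S\bar{\mathcal N}$. The generators define an injection $\mathcal R[t]/(b)\to(\mathcal N/S\mathcal N)^r$. After a maximal minor is inverted, it stays injective on reduction. So $\bar b$ divides $(t^\ell-t)^{m_0}$, and $\bar b\in\mathbb F_\ell[t]$.

If a coefficient of $b$ had a nonzero derivative in $x$, we could have made that derivative a unit, a contradiction. Hence $b\in\mathbb C[t]$.

*Step 4: proof of (b).* Let $\mathcal M=\mathcal DK$, and let $\sigma_0\in\mathbb M[\zeta]$ be the given principal symbol. After inverting a polynomial in $\xi$, the elements of $\mathbb M$ in the operator lie in a finite free algebra over the localized ring $\mathbb C[\xi]$, stable under $\partial$. Enlarge $\mathcal D$ by this algebra.

The graded module generated by $K$ over the enlarged ring is killed by $\sigma_0$, and hence by its norm. The characteristic variety of a submodule is contained in that of the module. Clearing denominators, we obtain a nonzero $\sigma\in\mathbb C[\xi,\zeta]$, homogeneous in $\zeta$, that is nilpotent on $\operatorname{gr}\mathcal M$.

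Consider the support of $\bar{\mathcal M}$ over the center $\mathcal C=\mathbb F_\ell(x)[\xi^\ell,\partial^\ell]$. The module $\bar{\mathcal M}$ is a subquotient of $\bar{\mathcal N}/t\bar{\mathcal N}$. By (14), its support lies in the Frobenius twist of the reduction of $Y\cap\{t=0\}$. We may assume that this cone still has dimension $d$.

The ring $\mathcal D$ has global dimension $d$ (Björk, 1979). A finite projective resolution of $\mathcal M$ of length $d$ can be defined over $\mathcal R$, and it stays exact on reduction. Since $\bar{\mathcal D}$ is free over $\mathcal C$, the module $\bar{\mathcal M}$ has projective dimension at most $d$ over $\mathcal C$. By the Auslander–Buchsbaum formula, every component of its support has dimension at least $d$. The support is therefore a union of components of the cone. So the radical of $\operatorname{Ann}_{\mathcal C}\bar{\mathcal M}$ is homogeneous.

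A power $z$ of $\sigma^{[\ell]}$ raises the filtration of $\bar{\mathcal M}$ by less than its order. The determinant trick gives an element of the annihilator whose leading form is a power of $z$. By homogeneity, a power of $\sigma^{[\ell]}$ annihilates $\bar K$. Its coefficients are free of $x$.

*Step 5: return to characteristic zero.* Suppose $K$ is nondegenerate. Take a monic Gröbner basis of its annihilator in $\mathbb C[y_1,\xi]\langle\partial\rangle$, where $y_1=(x,1/\Gamma_1)$. Use an order that compares the degree in $y_1$ first. All monomials $\xi^\beta\partial^\alpha$ are then standard.

Put the coefficients of this basis into $\mathcal R_0$ before choosing $\ell$. The standard monomials are then an $\mathcal R_0$-basis of the model $\mathcal M_{\mathcal R}$. So the elements $\xi^\beta\partial^\alpha K$ stay independent over $\mathbb F_\ell$ in $\mathcal M_{\mathcal R}\otimes_{\mathcal R_0}\mathbb F_\ell$. By $\mathcal R$-freeness, this module embeds in $\bar{\mathcal M}$. That contradicts Step 4. □

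*Proof of Theorem 2.2.* Here $\mathcal M=\mathbb k[\xi]e^Q$. By Jacobson's formula, $\partial_i^\ell$ acts on $\bar{\mathcal M}$ as $(\partial_iQ)^\ell$.

If the rank is everywhere less than $d$, then $\sigma(\xi,\partial Q)=0$ for some nonzero polynomial $\sigma$. So $\sigma^{[\ell]}\bar K=0$, and Step 5 shows that $K$ is degenerate.

Conversely, let $LK=0$ with $L\ne0$. The functions $e^{-Q}\partial^\alpha e^Q$ are polynomials, so $L$ can be taken with polynomial coefficients. Suppose some $d\times d$ minor is nonzero. Choose the reduction so that this minor and $L$ stay nonzero.

The ring $\mathbb F_\ell[\xi]\langle\partial\rangle$ is a domain, finite over its center. So $\bar L$ has a nonzero central left multiple $\tau(\xi^\ell,\partial^\ell)$. It follows that $\tau(\xi,\partial\bar Q)=0$. Algebraically dependent polynomials over a perfect field have dependent differentials. So the minor vanishes modulo $\ell$, a contradiction. □

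## C Appendix: Proof of Theorem 4.1

*No moving kink.* At a constant curve, (4) is analytic in $(|x-\varphi|^{1/r},\xi)$ on each side. Across a moving curve, $K$ is analytic after a change on a null set. By compactness, for almost all $x$, the functions $K(x,\cdot)$ are holomorphic and uniformly bounded on a fixed disc about $\xi_0$. If the rank is finite, finitely many linear constraints on a smooth perturbation give $Kh=0$. This proves (i).

Suppose the rank is not finite. Consider the countably many rectangles with rational corners on which $K$ is analytic and algebraic. For each nondegenerate one, exclude its discrete set $Z$. For each degenerate one, fix an annihilating operator and exclude the zeros of its leading coefficient.

In each band, choose such a rectangle over a neighborhood of $\xi_0$. Suppose all were degenerate. By analytic continuation, almost every $K(x,\cdot)$ would solve one of finitely many linear differential equations, regular at $\xi_0$. The rank would then be finite.

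So Proposition A.1 applies to one rectangle, with $J=0$. Together with (2), the arguments of Appendices A.1 and A.2 prove (iii).

*A moving kink.* Put $\beta=\nu+1$. We claim that, for $h$ supported close enough to $\xi_0$,

$$c\|h\|_{(-\beta)}\le\|Kh\|\le C\|h\|_{(-\beta)}.\tag{15}$$

Away from the moving kinks, all $\xi$-derivatives of $K$ are bounded. Near a kink, use the coordinate $t=\varphi(\xi)$ and truncate (4) so that the remainder has $\lceil\beta\rceil+1$ bounded derivatives. Polynomial brackets are smooth.

Insert a cutoff in $x-t$. The bracket with exponent $\nu'$ is then a pseudodifferential operator whose symbol, for large $|\tau|$ and up to rapidly decreasing terms, is a positive constant times

$$|\tau|^{-\nu'-1}\big(a^+_{\nu'}e^{-i\vartheta}+a^-_{\nu'}e^{i\vartheta}\big),\qquad\vartheta=\tfrac\pi2(\nu'+1)\operatorname{sgn}\tau .$$

This gives the upper bound in (15).

The coefficients are real. So the symbol vanishes only if both are zero, or if $\nu'$ is an integer and $a^+_{\nu'}=(-1)^{\nu'}a^-_{\nu'}$. These are exactly the polynomial brackets. At a kink of order $\nu$, the elliptic estimate (Hörmander, 1985, Section 18.1) therefore gives

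$$\|h\|_{(-\beta)}\le C\|Kh\|+C\|h\|_{(-\beta-1/r)}.\tag{16}$$

Suppose the lower bound in (15) fails on every neighborhood. Then there are $h_j$ with supports shrinking to $\xi_0$, with $\|h_j\|_{(-\beta)}=1$ and $Kh_j\to0$. By Rellich's theorem and (16), a subsequence has a nonzero weak limit $h$. It is supported at $\xi_0$, and $Kh=0$.

So $h$ is a combination of derivatives of a point mass, of highest order $k<\nu+1/2$. By (4), the expansion of $Kh$ at $\varphi(\xi_0)$ has a nonpolynomial term with exponent $\nu-k$. The lower derivatives cannot cancel it. This contradiction proves (15).

By (2) and (15), the Hellinger entropy of the model is $O(\varepsilon^{-1/(s+\beta)})$. The scalar $\int_0^1Kf$ adds only $O(\log(1/\varepsilon))$. Birgé's theorem gives $\hat f\in\mathcal F$ with

$$\mathrm EH^2\le Cn^{-2(s+\beta)/(2s+2\beta+1)}.$$

For $h=\hat f-\kappa f$, interpolation yields

$$\|\hat f-f\|\le C\|h\|\le C\|h\|_{(-\beta)}^{s/(s+\beta)}\le CH^{s/(s+\beta)}.$$

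This is the upper bound in (ii).

For the lower bound, perturb $f_0$ by $k$ disjoint bumps $h_j$ of height $ck^{-s}$ and width of order $1/k$. Use a fixed shape with sufficiently many vanishing moments. Then $\|h_j\|_{(-\beta)}^2\le Ck^{-2s-2\beta-1}$. By (4), $\int_0^1K(x,\cdot)\,dx$ is smooth near $\xi_0$, so $|\int_0^1Kh_j|$ obeys the same bound.

Take $k$ to be a large multiple of $n^{1/(2s+2\beta+1)}$. By (2), neighboring vertices of the resulting cube have $H^2\le1/(4n)$. Assouad's lemma gives $R_n\ge ck^{-s}$. □
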